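# On variational inclusions under state constraints and a transversality condition at the initial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a differential inclusion, measurable in time and uniformly Lipschitz in the state, under a state constraint defined by a semiconvex function. We ask which solutions of its linearization are tangent in $W^{1,1}$ to the set of feasible trajectories with a given initial point. Frankowska and Mazzola showed that all of them are, under a strengthened inward pointing condition. We assume only the classical condition, under which linear neighboring feasible trajectory estimates may fail. We prove that a solution is tangent if and only if it satisfies a transversality condition at the initial time, involving multipliers of possibly infinite mass. Lipschitz solutions always satisfy it. All solutions do when at most two $C^{1,1}$ constraints are active at the initial point and the velocity set is Dini continuous at the initial time. The condition can fail with three constraints and smooth data, and with four constraints and a constant polytope of velocities.

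**Mathematics Subject Classification (2020).** 34A60, 49J53, 49K21.

**Keywords.** Differential inclusion, State constraint, Variational inclusion, Tangent cone, Inward pointing condition, Transversality.

## 1. Introduction

First order arguments in optimal control compare a trajectory with nearby ones, and these are usually produced by linearizing the dynamics. When the state is constrained, the constraint is linearized too. One then has to know whether a solution of the linearized problem is the derivative of a family of trajectories respecting the original constraint.

To be specific, let $K\subset\mathbb R^n$ be closed, $x_0\in K$, and let $S^K(x_0)$ be the set of solutions of

$$x'(t)\in F(t,x(t))\ \text{ a.e. in }[0,1],\qquad x(0)=x_0,\tag{1.1}$$

that are *feasible*, that is, take their values in $K$. The *variational inclusion* along $\bar x\in S^K(x_0)$ is

$$\begin{cases}w'(t)\in d_xF(t,\bar x(t),\bar x'(t))(w(t))&\text{a.e. in }[0,1]\\ w(t)\in I_K(\bar x(t))&\text{for all }t\in[0,1]\\ w(0)=0,\end{cases}\tag{1.2}$$

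where $d_xF$ is the adjacent derivative and $I_K$ the adjacent cone. We call $w$ *tangent* if for every sequence $h_i\to0+$ there exist $x_i\in S^K(x_0)$ such that $(x_i-\bar x)/h_i\to w$ in $W^{1,1}$. This topology is the natural one for costs depending on the velocity.

Variational inclusions were studied in [11] without state constraints and in [17] with them; see [7] for recent work on linearization. Frankowska and Mazzola [13, Theorem 4.1] proved that solutions of (1.2) are tangent under two assumptions. The first is that $d_K(\bar x(t)+hw(t))=o(h)$ uniformly in $t$. It is necessary, and it is automatic for the sets considered below. The second is their inward pointing condition. For continuous $F$ it requires that for $x\in\partial K$ and every $v\in F(t,x)$ outside the interior of the Clarke tangent cone, there is $v'\in F(t,x)$ with $v'-v$ in this interior. Its role is to provide the neighboring feasible trajectory (NFT) estimate

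$$\inf_{x\in S^K(x_0)}\|x-\hat x\|_{W^{1,1}}\le L\max_{t\in[0,1]}d_K(\hat x(t))\tag{1.3}$$

for solutions $\hat x$ of (1.1). Variational inclusions in infinite dimensions are deduced from NFT estimates in [12].

The *classical* inward pointing condition, which goes back to [16], asks only for one velocity pointing into $K$. It yields the analogue of (1.3) in the supremum norm if $F$ is sufficiently regular in time [5, 6, 14]. It does not yield (1.3), even for constant $F$ and an intersection of two half-spaces [3], where a logarithmic factor is needed [4, 8]. For $F$ merely continuous in time the estimate fails in the supremum norm as well [5].

Here we ask whether linearization remains valid when (1.3) is lost. We assume the classical condition and take $K=\{g\le0\}$ with $g$ locally semiconvex. This covers convex bodies and finitely many $C^{1,1}$ inequalities. The map $F$ is measurable in $t$, locally Lipschitz in $x$ uniformly in $t$, and may have nonconvex images. We show that the only obstruction is located at the initial time. A solution $w$ of (1.2) is tangent if and only if

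$$\liminf_{t\to0+}\,\langle q(t),w(t)\rangle\ge0\tag{1.4}$$

for every multiplier $q$ along $\bar x$ (Theorem 4.1). These multipliers may be unbounded near $t=0$, so (1.4) does not follow from $w(0)=0$.

Lipschitz solutions always satisfy (1.4). For general solutions the answer depends on the number of $C^{1,1}$ constraints active at $x_0$.

- With one constraint, (1.4) always holds (Corollary 4.3).
- With two constraints, it holds if $F(\cdot,x_0)$ is Dini continuous at $t=0$ (Theorem 5.1). This includes the case of constant $F$ and two half-spaces, where (1.3) fails. The modulus of continuity $1/|\ln t|$ is not enough (Theorem 6.3).
- With three constraints, it may fail for smooth data, and with four for constant $F$ (Theorem 6.1).

Under Dini continuity, $|w(t)|=o(1/|\ln t|)$ is sufficient for any number of constraints, and $o$ cannot be replaced by $O$.

These results do not contain [13, Theorem 4.1], which allows re-entrant corners, integrable Lipschitz constants and general perturbations of the initial point. In our setting they show that the condition of [13] is needed at most at the single point $(0,x_0)$.

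Several ingredients are borrowed. The special role of the initial time is well known from the degeneracy of the maximum principle [1]. Distance estimates are derived from Ekeland's principle and multiplier rules as in [15]. The oscillating trajectories of Sect. 6 are modelled on those of [3, 5]. Condition (1.4) resembles the no-Ponzi conditions of infinite horizon economics.

Section 2 collects the assumptions and two known results. In Sect. 3 we estimate multipliers and neighboring trajectories. The tangent cone is described in Sect. 4. Section 5 treats Dini continuous dynamics, and Sect. 6 contains the counter-examples.

## 2. Preliminaries

We write $B$ for the closed unit ball, $co$ for the convex hull, $d_H$ for the Hausdorff distance, $\partial$ for the Clarke generalized gradient and $a^+=\max\{a,0\}$. The norm of $W^{1,1}([a,b];\mathbb R^n)$ is $|x(a)|+\|x'\|_{L^1}$. Recall from [2] that $v\in I_K(x)$ if $d_K(x+hv)=o(h)$ as $h\to0+$. For $y\in F(t,x)$, we have $v\in d_xF(t,x,y)(u)$ if

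$$\lim_{h\to0+}\frac1h\operatorname{dist}\big(y+hv,\ F(t,x+hu)\big)=0 .$$

Lower limits in place of limits define the contingent cone and the contingent derivative.

We use the following assumptions.

**(A)** $F$ has nonempty compact images and is measurable in $t$. There is $\gamma>0$ with $F(t,x)\subset\gamma(1+|x|)B$ for all $(t,x)$. On every ball, $F(t,\cdot)$ is Lipschitz with a constant independent of $t$.

**(K)** $K=\{x\mid g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R$ and, on every ball, $g+\kappa|\cdot|^2$ is convex for some $\kappa>0$.

**(IP)** For every $R>0$ there is $\rho_R>0$ such that, for a.e. $t$ and all $x\in RB$ with $g(x)=0$,
$$\min_{v\in co\,F(t,x)}\ \max_{\nu\in\partial g(x)}\langle\nu,v\rangle\le-\rho_R .$$

They are in force until the end of Sect. 5. If $g(x)=0$, then $0\notin\partial g(x)$. By [9, Theorem 2.4.7] the contingent, adjacent and Clarke cones to $K$ at $x$ coincide, and

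$$I_K(x)=\{v\mid\langle\nu,v\rangle\le0\ \ \forall\nu\in\partial g(x)\}.\tag{2.1}$$

By a *trajectory* on $[a,b]\subset[0,1]$ we mean the restriction of a solution of $x'\in F(t,x)$ on $[0,1]$ with $|x(0)-x_0|\le1$. All trajectories stay in the interior of a closed ball $Q$. Composing $F(t,\cdot)$ with the projection onto $Q$, we may suppose that $F(t,x)\subset MB$ and that $F(t,\cdot)$ is $\lambda$-Lipschitz on $\mathbb R^n$. Fix $N,\kappa>0$ such that, for $x,y\in Q$ and $\nu\in\partial g(x)$,

$$|\nu|\le N,\qquad\langle\nu,y-x\rangle\le g(y)-g(x)+\kappa|y-x|^2.\tag{2.2}$$

By (IP), the upper semicontinuity of $\partial g$ and the compactness of $Q\cap\{g=0\}$, there exist $\rho\in(0,NM]$ and $\tau\in(0,1]$ with the following property. If $y$ is a trajectory on $[a,b]$, $b-a\le\tau$, and $g(y(\cdot))$ vanishes somewhere in $[a,b]$, then for a.e. $t\in[a,b]$

$$\exists v\in co\,F(t,y(t))\ \text{ such that }\ \langle\nu,v\rangle\le-\rho\quad\forall s\in[a,b],\ \forall\nu\in\partial g(y(s)).\tag{2.3}$$

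We also require $\kappa M^2\tau\le\rho/2$. The number $\tau$ will be decreased once more in Lemma 3.4.

Filippov's theorem [2, 10] states that for $y\in W^{1,1}([a,b];\mathbb R^n)$ and $z_0\in\mathbb R^n$, there is a solution of $z'\in F(t,z)$ with $z(a)=z_0$ and

$$\|z-y\|_{W^{1,1}}\le e^{\lambda}\Big(|z_0-y(a)|+\int_a^b\operatorname{dist}\big(y'(t),F(t,y(t))\big)\,dt\Big).$$

We shall also use the following case of [18, Theorem 10.3.1], in which $N^*$ denotes the limiting normal cone.

**Proposition 2.1.** *Let $\Gamma$ have nonempty compact images, be measurable in $t$, and be Lipschitz in the state uniformly in $t$. Let $k$ be locally Lipschitz, $D$ closed and $\zeta$ a vector. Suppose that $\bar X$ minimizes $\langle\zeta,X(b)\rangle$ subject to*
$$X'\in\Gamma(t,X)\ \text{a.e.},\qquad k(X(t))\le0\ \ \forall t\in[a,b],\qquad(X(a),X(b))\in D.$$
*Then there exist $\lambda_0\ge0$, $p\in W^{1,1}$ and a finite positive measure $\mu$ carried by $\{t\mid k(\bar X(t))=0\}$, not all zero, and a Borel selection $\tilde\nu(t)\in\partial k(\bar X(t))$, such that $P(t)=p(t)+\int_{[a,t]}\tilde\nu\,d\mu$ satisfies*
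$$p'(t)\in co\,\{\xi\mid(\xi,P(t))\in N^*_{\operatorname{Graph}\Gamma(t,\cdot)}(\bar X(t),\bar X'(t))\}\quad\text{a.e.},$$
$$\langle P(t),\bar X'(t)\rangle=\max_{V\in\Gamma(t,\bar X(t))}\langle P(t),V\rangle\quad\text{a.e.},$$
$$(p(a),-P(b))\in(0,\lambda_0\zeta)+N^*_D(\bar X(a),\bar X(b)).$$

## 3. Multipliers and neighboring feasible trajectories

**Definition 3.1.** Let $y$ be a trajectory on $[a,b]$ with $y(a)\in K$. Let $\mu$ be a positive Borel measure on $(a,b]$, finite on compact subsets and carried by $\{t\mid g(y(t))\ge0\}$. Let $\nu(t)\in\partial g(y(t))$ be a Borel selection, and set
$$q(t)=\int_{(t,b]}\nu\,d\mu,\qquad m(t)=\mu((t,b]).$$
We call $q$ a *multiplier along $y$*, with constant $c\ge0$, if for a.e. $t\in[a,b]$

$$\langle q(t),y'(t)-v\rangle\le c\,|y'(t)-v|\qquad\forall v\in F(t,y(t)).\tag{3.1}$$

For convex $F(t,y(t))$, inequality (3.1) says that $-q(t)$ is within distance $c$ of the normal cone to this set at $y'(t)$. Thus it is the maximum condition up to a bounded error. The total mass of $\mu$ may be infinite.

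By Fubini's theorem, $\int_a^tm=\int(\min\{s,t\}-a)\,d\mu(s)$. If $m$ is integrable and $u$ is Lipschitz with $u(a)=0$, then also

$$\int_a^t\langle q,u'\rangle\,ds=\int_{(a,t]}\langle\nu,u\rangle\,d\mu+\langle q(t),u(t)\rangle.\tag{3.2}$$

Set $\beta=1-\rho/(2NM)\in[\frac12,1)$. The next estimates replace (1.3). They serve only as tools, and we do not claim that they are new.

**Proposition 3.2.** *For $\tau$ sufficiently small the following statements hold.*

(a) *There is $L>0$ with the following property. If $\hat x$ is a trajectory on $[a,b]$, $b-a\le\tau$, $\hat x(a)\in K$ and $g(\hat x(\cdot))\le\varepsilon$ for some $\varepsilon>0$, then some feasible trajectory $x$ on $[a,b]$ satisfies $x(a)=\hat x(a)$ and $\|x-\hat x\|_{W^{1,1}}\le L\varepsilon^{1-\beta}$.*

(b) *For every $\sigma\in(0,1]$ there is $L_\sigma>0$ with the following property. If a trajectory $\hat x$ on $[0,1]$ is feasible on $[0,\sigma]$ and $g(\hat x(\cdot))\le\varepsilon$ for some $\varepsilon>0$, then some feasible trajectory $x$ on $[0,1]$ satisfies $x(0)=\hat x(0)$ and $\|x-\hat x\|_{W^{1,1}}\le L_\sigma\varepsilon$.*

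The proof rests on two lemmas, both of which are used again later.

**Lemma 3.3.** *Let $q$ be a multiplier along $y$ with constant $c$, where $b-a\le\tau$. Suppose that $\mu$ is finite or that $y$ is feasible. Then, with $C_1=4(M/\rho+1/N)$,*
$$\int_a^bm\le C_1c\,(b-a),\qquad m(t)\le C_1c\,(t-a)^{-\beta}\quad\forall t\in(a,b].$$

*Proof.* It is enough to treat a finite $\mu\ne0$. Indeed, for feasible $y$ we can apply this case on $[a',b]$ and let $a'\to a+$. Translate time so that $a=0$, and set $I(t)=\int_0^tm$. By (3.1) and (2.3), for a.e. $t$,

$$\langle q(t),y'(t)\rangle-2Mc\le\min_{v\in co\,F(t,y(t))}\langle q(t),v\rangle\le-\rho\,m(t).\tag{3.3}$$

For $\mu$-a.e. $s$ we have $g(y(0))\le0\le g(y(s))$, so (2.2) gives $\langle\nu(s),y(s)-y(0)\rangle\ge-\kappa M^2s^2$. Since $\int_{(0,t]}s^2d\mu\le tI(t)$, identity (3.2) yields

$$\langle q(t),y(t)-y(0)\rangle\le\int_0^t\langle q,y'\rangle\,ds+\kappa M^2\,t\,I(t).\tag{3.4}$$

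Combining (3.3) and (3.4) with $\kappa M^2\tau\le\rho/2$, we obtain
$$\tfrac\rho2\,I(t)\le NM\,t\,m(t)+2Mc\,t .$$
For $t=b$ this gives $I(b)\le4Mcb/\rho$. With $\alpha=1-\beta\le\frac12$, it also gives $(t^{-\alpha}I)'\ge-2c\,t^{-\alpha}/N$ a.e. Integrating from $t$ to $b$, we get $I(t)\le C_1c\,t^\alpha$. Finally $t\,m(t)\le I(t)$, because $m$ is nonincreasing. $\square$

Once $m$ is known to be integrable, the same derivation gives (3.3) and (3.4) for feasible $y$ and infinite $\mu$.

**Lemma 3.4.** *For $\tau$ sufficiently small there is $C_2>0$ with the following property. Let $\hat x$ be a trajectory on $[a,b]$, $b-a\le\tau$, $\hat x(a)\in K$, and let $\eta>0$. Then there exist a trajectory $y$ with $y(a)=\hat x(a)$ and $g(y(\cdot))\le\eta$, and a multiplier $q$ along $y$ with constant $2$, such that*

$$\mu((a,b])\le C_2\eta^{-\beta},\qquad\int_a^b\big(\lambda(|q|+2)+2\kappa Mm\big)\,dt\le\tfrac14,\tag{3.5}$$

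*and every trajectory $z$ on $[a,b]$ satisfies*

$$\tfrac34|y'-\hat x'|\le\langle q,z'-y'\rangle+\tfrac54|z'-\hat x'|+\lambda(|q|+2)|z-y|\quad\text{a.e.}\tag{3.6}$$

*Proof.* Set $C_2=2C_1(2NM)^\beta$ and fix $\Lambda>C_2\eta^{-\beta}$.

*Step 1.* The trajectories on $[a,b]$ starting at $\hat x(a)$ form a closed subset of $W^{1,1}$. By Ekeland's principle, one of them, $y$, minimizes on this set the functional
$$z\mapsto\int_a^b\mathcal L(t,z'(t))\,dt+\Lambda\max_t\,(g(z(t))-\eta)^+,$$
where $\mathcal L(t,v)=|v-\hat x'(t)|+\frac18|v-y'(t)|$.

Introduce scalar states $\xi$ and $s$. We are then minimizing $\xi(b)+\Lambda s(b)$ subject to
$$(z',\xi')\in\{(v,\mathcal L(t,v))\mid v\in F(t,z)\},\qquad s'=0,\qquad g(z)-\eta-s\le0,$$
with $z(a)=\hat x(a)$, $\xi(a)=0$ and $s(b)\ge0$. The optimal value of $s$ is $\bar s=\max_t(g(y(t))-\eta)^+$.

Apply Proposition 2.1, writing $\tilde\nu=(\nu,0,-1)$. The graph of the dynamics is a product. Its $(z,\xi)$ factor is the graph of a $2\lambda$-Lipschitz map independent of $\xi$. Hence $p_\xi$ and $p_s$ are constant, and $|p_z'|\le2\lambda(|P_z|+|p_\xi|)$. The endpoint conditions give $p_s=0$, $p_\xi=-\lambda_0$, $P_z(b)=0$ and
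$$\mu([a,b])\le\lambda_0\Lambda,\quad\text{with equality if }\bar s>0.$$
If $\lambda_0=0$, then $\mu=0$ and, by Gronwall's lemma, $p=0$. So we may take $\lambda_0=1$.

The measure $\mu$ is carried by the set where $g(y(t))=\eta+\bar s$. On this set $t-a\ge\eta/(NM)$. Write $P_z=-q-r$ with $q(t)=\int_{(t,b]}\nu\,d\mu$. Then $r(b)=0$ and $|r'|\le2\lambda(|q|+|r|+1)$. The maximum condition reads

$$\langle q+r,y'-v\rangle+|y'-\hat x'|\le|v-\hat x'|+\tfrac18|v-y'|\qquad\forall v\in F(t,y(t)),\ \text{a.e.}\tag{3.7}$$

*Step 2.* By (3.7), $q$ is a multiplier with constant $c=2+\|r\|_\infty$. Lemma 3.3 gives
$$\|r\|_\infty\le2\lambda(NC_1+1)\,\tau\,(2+\|r\|_\infty).$$
For small $\tau$ this implies $\|r\|_\infty\le\frac18$. Then (3.7) shows that $q$ is a multiplier with constant $2$. By Lemma 3.3, the second inequality in (3.5) holds for small $\tau$. These restrictions on $\tau$ involve only $M,N,\lambda,\kappa,\rho$.

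If $\mu\neq0$, its total mass is $m(a+\eta/(2NM))\le C_2\eta^{-\beta}<\Lambda$. In every case, therefore, $\bar s=0$ and (3.5) holds.

Finally, (3.7) and the triangle inequality give
$$\tfrac34|y'-\hat x'|\le\langle q,v-y'\rangle+\tfrac54|v-\hat x'| .$$
Choosing $v\in F(t,y(t))$ with $|v-z'(t)|\le\lambda|z(t)-y(t)|$, we obtain (3.6). $\square$

From now on $\tau$ is fixed as in Lemma 3.4.

*Proof of Proposition 3.2.* Take $y$ and $q$ from Lemma 3.4 and set $D=\|y'-\hat x'\|_{L^1}$. By (2.2),
$$\langle\nu(t),\hat x(t)-y(t)\rangle\le g(\hat x(t))+2\kappa M(t-a)D\qquad\mu\text{-a.e.}$$
Integrating (3.6) with $z=\hat x$ and using (3.2) and (3.5), we get

$$D\le2\int g(\hat x(t))^+\,d\mu(t).\tag{3.8}$$

For $\eta=\varepsilon/2$ this gives $D\le4C_2\varepsilon^{1-\beta}$. Repeat the construction with $(y,\varepsilon/2)$ in place of $(\hat x,\varepsilon)$, and so on. The successive distances are bounded by a geometric series, and the limit is a feasible trajectory. This proves (a).

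For (b) we may suppose $\sigma\le\tau/2$. Let $\hat x$ be feasible on $[0,t_1]$, where $\sigma\le t_1<1$. Set $[a,b]=[t_1-\sigma,\min\{t_1+\sigma,1\}]$ and $\eta=\varepsilon^{1/(1-\beta)}$. By (3.8) and Lemma 3.3,
$$D\le2\varepsilon\,m(t_1)\le4C_1\sigma^{-\beta}\varepsilon.$$
Apply (a) to $y$, keep $\hat x$ on $[0,a]$, and extend to $[b,1]$ by Filippov's theorem. The resulting trajectory is feasible on $[0,b]$. Its distance from $\hat x$, and hence its constraint violation, is at most a constant times $\varepsilon$. At most $1/\sigma$ such steps prove (b). $\square$

## 4. Variational inclusions

Fix $\bar x\in S^K(x_0)$. Let $\mathcal Q(\bar x)$ be the set of multipliers along the restrictions of $\bar x$ to intervals $[0,b]$, with arbitrary constants.

Restricting $\mu$ to a shorter interval $(0,b']$ changes $q$ there by a constant vector. The result is still a multiplier, and the behavior of $\langle q(t),w(t)\rangle$ as $t\to0+$ is unchanged when $w(0)=0$. So we may always take $b\le\tau$ as small as needed. Then $m$ and $q$ are integrable by Lemma 3.3.

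**Theorem 4.1.** *Assume* (A), (K), (IP), *and let $w\in W^{1,1}$ solve* (1.2). *The following are equivalent.*

(i) *$w$ is tangent.*

(ii) *There exist $h_i\to0+$ and $x_i\in S^K(x_0)$ with $(x_i-\bar x)/h_i\to w$ in $W^{1,1}$.*

(iii) *$\liminf_{t\to0+}\langle q(t),w(t)\rangle\ge0$ for every $q\in\mathcal Q(\bar x)$.*

(iv) *$\limsup_{t\to0+}\langle q(t),w(t)\rangle\ge0$ for every $q\in\mathcal Q(\bar x)$.*

**Corollary 4.2.** *Assume* (A), (K), (IP). *Suppose that, for a.e. $t$, the adjacent and contingent derivatives of $F(t,\cdot)$ at $(\bar x(t),\bar x'(t))$ coincide. Then the adjacent and contingent cones to $S^K(x_0)\subset W^{1,1}$ at $\bar x$ coincide. They consist exactly of the solutions of* (1.2) *that satisfy* (1.4) *for all $q\in\mathcal Q(\bar x)$.*

In the next corollary, (c) is the relaxed inward pointing condition of [13], imposed at one point only. Limsup and Liminf are Kuratowski limits.

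**Corollary 4.3.** *Assume* (A), (K), (IP). *A solution $w$ of* (1.2) *is tangent in each of the following cases.*

(a) *$\liminf_{t\to0+}t^{-\beta}|w(t)|=0$. This holds if $w'\in L^{1/(1-\beta)}$, in particular if $w$ is Lipschitz.*

(b) *$g(x_0)<0$, or $g$ is differentiable at $x_0$.*

(c) *For some null set $A$ and every $v\in\operatorname{Limsup}F(t,y)\setminus\operatorname{Int}I_K(x_0)$, there is $v'\in\operatorname{Liminf}co\,F(t,y)$ with $v'-v\in\operatorname{Int}I_K(x_0)$. The limits are taken as $(t,y)\to(0,x_0)$ with $t\notin A$.*

*Proof of Theorem 4.1.* Clearly (i) implies (ii) and (iii) implies (iv).

Assume (ii), and let $q\in\mathcal Q(\bar x)$ have constant $c$. Let $z\in S^K(x_0)$ and $u=z-\bar x$. Use (3.1) with $v\in F(t,\bar x(t))$ such that $|v-z'(t)|\le\lambda|u(t)|$. This gives

$$\langle q,u'\rangle\ge-c|u'|-\lambda(|q|+c)|u|\quad\text{a.e.}\tag{4.1}$$

By (2.2), $\langle\nu(s),u(s)\rangle\le2\kappa Ms|u(s)|$ for $\mu$-a.e. $s$. Since $\int s\,d\mu$ and $\int|q|$ are finite, (3.2) yields
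$$\langle q(t),u(t)\rangle\ge-C\int_0^t|u'|\,ds,$$
with $C$ independent of $z$ and $t$. Take $z=x_i$, divide by $h_i$ and pass to the limit. The same inequality then holds for $w$, and (iii) follows.

It remains to deduce (i) from (iv). Fix $h_i\to0+$.

*Step 1.* By (1.2), $h_i^{-1}\operatorname{dist}(\bar x'+h_iw',F(t,\bar x+h_iw))\to0$ a.e. This quantity is bounded by $|w'|+\lambda|w|$. Filippov's theorem therefore provides solutions $\hat x_i$ of (1.1) such that
$$w_i:=(\hat x_i-\bar x)/h_i\to w\quad\text{in }W^{1,1}.$$

We claim that $\varepsilon_i:=\max_tg(\hat x_i(t))^+=o(h_i)$. By (2.2), for $\nu\in\partial g(\hat x_i(t))$,

$$g(\hat x_i(t))\le g(\bar x(t))+h_i\langle\nu,w_i(t)\rangle+\kappa h_i^2|w_i(t)|^2.\tag{4.2}$$

When $\varepsilon_i>0$, choose a maximizing time $t_i$ and $\nu^i\in\partial g(\hat x_i(t_i))$. Every cluster point $(t,\nu)$ of $(t_i,\nu^i)$ satisfies $g(\bar x(t))=0$ and $\nu\in\partial g(\bar x(t))$. Hence $\langle\nu,w(t)\rangle\le0$ by (2.1), and the claim follows from (4.2).

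*Step 2.* Apply Lemma 3.4 to $\hat x_i$ on $[0,\tau]$ with $\eta_i=h_i^{2/(1-\beta)}$. Denote the resulting objects by $y_i,q_i,\nu_i,\mu_i,m_i$, and set $D_i=\int_0^\tau|y_i'-\hat x_i'|$.

Fix $\delta\in(0,\tau)$ and let $e_i=\int_0^\delta|w_i'|$. We compare $y_i$ with $\bar x$ before time $\delta$ and with $\hat x_i$ after it. Thus let $z_i=\bar x$ on $[0,\delta]$ and $z_i=\hat x_i$ on $(\delta,\tau]$. This function jumps by $h_iw_i(\delta)$ at $\delta$. Applying (3.2) to the primitive of $z_i'-y_i'$, we find
$$\int_0^\tau\langle q_i,z_i'-y_i'\rangle\,dt=\int\langle\nu_i,z_i-y_i\rangle\,d\mu_i-h_i\langle q_i(\delta),w_i(\delta)\rangle .$$

Moreover $|z_i(t)-y_i(t)|\le\min\{2Mt,\ D_i+h_ie_i\}$. Since $\bar x$ is feasible, (2.2) gives
$$\int\langle\nu_i,z_i-y_i\rangle\,d\mu_i\le\varepsilon_i\,m_i(\delta)+2\kappa M(D_i+h_ie_i)\int_0^\tau m_i\,dt .$$
Now integrate (3.6), with $z=\bar x$ on $[0,\delta]$ and $z=\hat x_i$ on $[\delta,\tau]$. Using (3.5), we obtain

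$$\frac{D_i}{2h_i}\le\frac32\,e_i+\frac{\varepsilon_i}{h_i}\,m_i(\delta)-\langle q_i(\delta),w_i(\delta)\rangle.\tag{4.3}$$

*Step 3.* We claim that $D_i=o(h_i)$. By Lemma 3.3, $m_i(t)\le2C_1t^{-\beta}$. So (4.3) shows that $D_i/h_i$ is bounded, and in particular $y_i\to\bar x$ in $W^{1,1}([0,\tau];\mathbb R^n)$.

Let $d=\limsup D_i/h_i$. Pass to a subsequence along which $D_i/h_i\to d$, $y_i'\to\bar x'$ a.e., and both $\mu_i$ and $\nu_i\mu_i$ converge vaguely on $(0,\tau]$. The map $\partial g$ is upper semicontinuous with compact convex images. Hence the limits have the form $\mu$ and $\nu\mu$ with $\nu(t)\in\partial g(\bar x(t))$; see [18, Proposition 9.2.1]. By uniform convergence of $y_i$, the measure $\mu$ is carried by $\{t\mid g(\bar x(t))=0\}$.

The functions $q_i$ converge to $q(t)=\int_{(t,\tau]}\nu\,d\mu$ at every $t>0$ which is not an atom of $\mu$. By the Lipschitz continuity of $F(t,\cdot)$, inequality (3.1) passes to the limit. Thus $q\in\mathcal Q(\bar x)$. From (4.3) and Step 1,
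$$\frac d2\le\frac32\int_0^\delta|w'|\,dt-\langle q(\delta),w(\delta)\rangle$$
whenever $\delta$ is not an atom. By right continuity of $q$ this holds for all $\delta\in(0,\tau)$. Taking the lower limit as $\delta\to0+$ and using (iv), we get $d=0$.

*Step 4.* By Proposition 3.2(a), there is a feasible trajectory on $[0,\tau]$ starting at $x_0$ within distance $Lh_i^2$ of $y_i$. By Step 3 and Filippov's theorem, it extends to a trajectory on $[0,1]$ at distance $o(h_i)$ from $\hat x_i$. By Step 1, this extension violates the constraint by $o(h_i)$. Proposition 3.2(b) with $\sigma=\tau$ now gives $x_i\in S^K(x_0)$ with $\|x_i-\hat x_i\|_{W^{1,1}}=o(h_i)$. $\square$

*Proof of Corollary 4.2.* Let $(x_i-\bar x)/h_i\to w$ in $W^{1,1}$ with $x_i\in S^K(x_0)$. Then $w(0)=0$ and $w(t)$ is contingent to $K$ at $\bar x(t)$. Along a subsequence the derivatives converge a.e., so $w'(t)$ belongs to the contingent derivative of $F(t,\cdot)$ evaluated at $w(t)$. Thus $w$ solves (1.2), and Theorem 4.1 gives both assertions. $\square$

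*Proof of Corollary 4.3.* Case (a) follows from Lemma 3.3, condition (iv) and Hölder's inequality.

In cases (b) and (c) we show that every $q\in\mathcal Q(\bar x)$ is bounded, which implies (iii). Suppose that $m(t)\to\infty$ as $t\to0+$. Then $g(x_0)=0$, and the cluster points of $q(t)/m(t)$ lie in $\partial g(x_0)$.

Let $(\theta,v)$ be a cluster point of $(q(t)/m(t),\bar x'(t))$ as $t\to0+$ outside the exceptional null sets. By (3.3), $\langle\theta,v\rangle\le-\rho$. Also $\langle\theta,v'-v\rangle\ge0$ for all $v'\in\operatorname{Liminf}co\,F(t,y)$. In case (b), $\partial g(x_0)=\{\theta\}$, and the first inequality gives $v\in\operatorname{Int}I_K(x_0)$. In case (c), the second inequality gives the same conclusion.

So the essential cluster values of $\bar x'$ at $0$ form a compact subset of the convex set $\operatorname{Int}I_K(x_0)$. Consequently $\limsup_{t\to0+}g(\bar x(t))/t<0$. Then $\mu$ vanishes near $0$, a contradiction. $\square$

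**Remark 4.4.** Replace $w(0)=0$ in (1.2) by $w(0)\in\operatorname{Int}I_K(x_0)$, and let $w_i^0\to w(0)$. In Step 1 we may start $\hat x_i$ at $x_0+h_iw_i^0$. By (4.2), for large $i$ these trajectories are feasible on a fixed interval $[0,\sigma]$. Proposition 3.2(b) then gives $x_i\in S^K(x_0+h_iw_i^0)$ with $(x_i-\bar x)/h_i\to w$ in $W^{1,1}$. No transversality condition is needed in this case.

## 5. Dynamics continuous at the initial time

In this section we add a regularity assumption at the single instant $t=0$.

**(D)** There exist a compact convex set $E$ and a nondecreasing $\omega:(0,1]\to\mathbb R_+$ such that
$$\int_0^1\frac{\omega(t)}t\,dt<\infty,\qquad d_H(co\,F(t,x_0),E)\le\omega(t)\quad\text{a.e.}$$

**Theorem 5.1.** *Assume* (A), (K), (IP), (D), *and let $w$ solve* (1.2). *Then $w$ is tangent in each of the following cases.*

(a) *$\liminf_{t\to0+}|w(t)|\,|\ln t|=0$.*

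(b) *Near $x_0$ we have $g=\max\{g_1,g_2\}$ with $g_1,g_2$ of class $C^{1,1}$.*

Part (b) puts no restriction on the number of constraints that $\bar x$ meets away from $x_0$. Both parts follow from a description of unbounded multipliers.

**Lemma 5.2.** *Assume* (A), (K), (IP), (D), *and let $q\in\mathcal Q(\bar x)$ be unbounded. Then $|q(t)|=O(|\ln t|)$ as $t\to0+$. If $g$ is as in Theorem 5.1*(b), *there exist $n_*\in\mathbb R^n$ and a positive nonincreasing function $\chi$ such that $q(t)-\chi(t)n_*$ is bounded near $0$.*

*Proof.* We work on a short interval $(0,b]$, and $C$ denotes constants independent of $t$. After adding a multiple of $t$ to $\omega$, we have $\omega(t)\ge t$ and $d_H(co\,F(t,\bar x(t)),E)\le\omega(t)$ a.e. Define
$$H(p)=\max_{v\in E}\langle-p,v\rangle,\qquad\phi(t)=\frac1t\int_0^tH(q(s))\,ds,\qquad\xi(t)=\frac{\bar x(t)-x_0}t,$$
and $\bar m(t)=\frac1t\int_0^tm$. Then $\bar m\ge m$ and $\xi(t)\in E+\omega(t)B$.

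*Step 1.* By the second inequality in (3.3), $H(q)\ge(\rho-N\omega)m\ge\rho m/2$ a.e. if $b$ is small. By the first one, $\langle q,\bar x'\rangle\le-H(q)+N\omega m+C$. Together with (3.4), these give

$$\tfrac\rho2\,\bar m(t)\le\phi(t)\le-\langle q(t),\xi(t)\rangle+N\omega(t)\bar m(t)+C.\tag{5.1}$$

Since $-\langle q,\xi\rangle\le H(q)+N\omega m$, it follows that
$$t\phi'(t)=H(q(t))-\phi(t)\ge-C\omega(t)\phi(t)-C\quad\text{a.e.}$$
Gronwall's lemma and (D) yield $\phi(t)\le C|\ln t|$. This proves the first assertion. Moreover $\omega(t)|\ln t|\le\int_t^1\omega(s)s^{-1}ds$, so

$$\omega(t)\,\bar m(t)\le C.\tag{5.2}$$

*Step 2.* Now let $g=\max\{g_1,g_2\}$ near $x_0$. As $q$ is unbounded, $g(x_0)=0$. Replacing an inactive function by the other one, we may suppose $g_1(x_0)=g_2(x_0)=0$.

Write $\nu\,d\mu=\sum_j\nabla g_j(\bar x)\,d\mu_j$, where $\mu=\mu_1+\mu_2$ and $\mu_j\ge0$ is carried by
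$$Z_j=\{t\in(0,b]\mid g_j(\bar x(t))=0\}.$$
Define $m_j$ and $\bar m_j$ from $\mu_j$ as before. Set $n_j=\nabla g_j(x_0)$ and $\xi_j=-\langle n_j,\xi\rangle$. Since $\int t\,d\mu<\infty$,

$$|q-m_1n_1-m_2n_2|\le C.\tag{5.3}$$

On $Z_1$ we have $|\xi_1(t)|\le Ct$ by Taylor's formula. Therefore (5.1)–(5.3) and Jensen's inequality give

$$\max\Big\{\tfrac\rho2\,\bar m,\ H(\bar m_1n_1+\bar m_2n_2)\Big\}\le m_2\,\xi_2+C\qquad\text{on }Z_1.\tag{5.4}$$

If $m_1(t)>0$, let $t^*=\min(Z_1\cap[t,b])$. Then

$$m_1(t)\le\mu_1([t^*,b])\le\bar m_1(t^*),\qquad m_2(t^*)\le m_2(t).\tag{5.5}$$

The same statements hold with the indices interchanged. In particular $m_1\le C(m_2+1)$ and $m_2\le C(m_1+1)$. Hence both $m_j$ tend to $\infty$, both sets $Z_j$ accumulate at $0$, and $t^*\to0$ as $t\to0+$.

*Step 3.* Define
$$u_1=\limsup_{Z_2\ni t\to0}\xi_1(t),\qquad u_2=\limsup_{Z_1\ni t\to0}\xi_2(t).$$
By (5.4), $u_1,u_2\ge\rho/2$. Set $n_*=n_1/u_1+n_2/u_2$.

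A suitable cluster point $v$ of $\xi$ along $Z_2$ belongs to $E$ and satisfies $-\langle n_1,v\rangle=u_1$ and $\langle n_2,v\rangle=0$. Thus $H(\bar m_1n_1+\bar m_2n_2)\ge u_1\bar m_1$. From (5.4) and (5.5) we obtain

$$u_1m_1(t)\le m_2(t^*)\,\xi_2(t^*)+C.\tag{5.6}$$

Hence $\limsup_{t\to0+}u_1m_1/(u_2m_2)\le1$. By symmetry this ratio tends to $1$, and then so does $u_1\bar m_1/(u_2\bar m_2)$. Divide (5.4) by $u_2\bar m_2$ and let $t\to0$ in $Z_1$. Since $m_2\le\bar m_2$, we get $H(n_*)\le1$.

*Step 4.* Because $\xi(t)\in E+\omega(t)B$, the last inequality gives $\xi_1/u_1+\xi_2/u_2\le1+C\omega$. So $\xi_2\le u_2+C\omega$ on $Z_1$. Inserting this in (5.6) and using (5.2) and (5.5), we find $u_1m_1\le u_2m_2+C$.

By symmetry, $|u_1m_1-u_2m_2|\le C$. In view of (5.3), the second assertion holds with $\chi=u_1m_1$. $\square$

*Proof of Theorem 5.1.* We verify condition (iv) of Theorem 4.1. It is clear for bounded $q$, so let $q$ be unbounded. In case (a) it follows from $|q(t)|=O(|\ln t|)$.

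Consider case (b). By (1.2), for a.e. $t$ there exist $v_h\in F(t,\bar x(t))$ with
$$|v_h-\bar x'(t)-hw'(t)|\le\lambda h|w(t)|+o(h).$$
Inserting $v_h$ in (3.1), we see that (4.1) holds for $u=w$. By Lemma 5.2, there is then an integrable $f\ge0$ with $\chi\,\langle n_*,w'\rangle\ge-f$ a.e. near $0$. Since $\chi$ is nonincreasing,
$$\chi(t)\langle n_*,w(t)\rangle\ge-\int_0^t\frac{\chi(t)}{\chi(s)}f(s)\,ds\ge-\int_0^tf(s)\,ds .$$
Thus $\langle q(t),w(t)\rangle\ge-\int_0^tf-C|w(t)|$, and the right-hand side tends to $0$. $\square$

## 6. Counter-examples

Below $K=\mathbb R^n_+$, $g(x)=\max_j(-x_j)$ and $x_0=0$. The map $F$ has convex images and does not depend on $x$. The first line of (1.2) then says that $w'(t)$ belongs to the tangent cone to $F(t)$ at $\bar x'(t)$. The second line holds whenever $w(t)\in K$.

The first result shows that both parts of Theorem 5.1 are sharp.

**Theorem 6.1.** *In each of the following cases there exist $F$ satisfying* (A), (IP), (D), *a trajectory $\bar x\in S^K(0)$, and a solution $w$ of* (1.2) *with $|w(t)|\,|\ln t|\le2$ which is not tangent.*

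(a) *$n=3$, and $F(t)$ is a polytope defined by fixed linear forms with right-hand sides of class $C^\infty$ in $t$.*

(b) *$n=4$, and $F$ is a constant polytope.*

*Proof.* The variation $w$ will double infinitely many times near $t=0$. We show that differences of feasible trajectories cannot approximate this in $W^{1,1}$.

*Step 1. The data.* Define the linear forms
$$\sigma_1(x)=x_1+x_3,\qquad\sigma_2(x)=x_2+x_n,\qquad\ell_1=2\sigma_1+\sigma_2,\qquad\ell_2=\sigma_1+2\sigma_2,$$
and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. The indices of $\sigma,\ell,\mathbf e$ and of $\theta$ below are read modulo $2$. Then

$$\ell_{k+1}=2\ell_k-3\sigma_k,\qquad\ell_k(\mathbf e_k)=2,\qquad\ell_k(\mathbf e_{k+1})=1.\tag{6.1}$$

For $k\ge1$ let $t_k=e^{-2^k}$ and $J_k=(t_{k+1},e\,t_{k+1})$. Choose $C^\infty$ functions $\theta_1,\theta_2:[0,1]\to[0,1]$ such that $\theta_j$ is positive exactly on the union of the $J_k$ with $k\not\equiv j \pmod 2$. Let $\zeta(t)=\sin^2(\pi\ln t)$.

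In case (a), set
$$F(t)=\{v\in[-6,6]^3\mid\ell_j(v)\le3+\theta_j(t),\ j=1,2\},\qquad\bar x=t\,(\zeta,\zeta,1-\zeta).$$

In case (b), define $a_1,a_2$ by $a_j(0)=0$, $2a_1'+a_2'=3-\theta_1$ and $a_1'+2a_2'=3-\theta_2$. Then $\frac13\le a_j'\le\frac43$. Set
$$F=\{v\in[-6,6]^4\mid\ell_j(v)\le3,\ j=1,2\},\qquad\bar x=\big(\zeta a_1,\ \zeta a_2,\ (1-\zeta)a_1,\ (1-\zeta)a_2\big).$$

In both cases $F$ is Lipschitz in $t$ and contains $(\frac12,\dots,\frac12)$, so (A), (IP) and (D) hold. The coordinates of $\bar x'$ are bounded in absolute value by $\frac43(1+\pi)<6$. The inequality for $\ell_j$ holds at $\bar x'(t)$ with slack $\theta_j(t)$. Thus $\bar x$ is feasible, and the tangent cone to $F(t)$ at $\bar x'(t)$ is
$$\{v\mid\ell_j(v)\le0\text{ for every }j\text{ with }\theta_j(t)=0\}.$$

*Step 2. The variation.* Let $w=2^{-k}\mathbf e_{k+1}$ on $[e\,t_{k+1},t_k]$. Extend $w$ affinely to each $J_k$ and as a constant to $[t_1,1]$, and set $w(0)=0$. Then $w\in W^{1,1}$, $w(t)\in K$ and $|w(t)|\,|\ln t|\le2$.

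On $J_k$ the function $w$ moves from $2^{-k-1}\mathbf e_k$ to $2^{-k}\mathbf e_{k+1}$. Hence $\ell_k(w')=0$ there by (6.1), while $\theta_{k+1}>0$. So $w$ solves (1.2). It satisfies

$$2^k\ell_{k+1}(w(t_k))=2\qquad\forall k\ge1.\tag{6.2}$$

*Step 3. An inequality for feasible trajectories.* Let $z\in S^K(0)$ and $u=z-\bar x$. Then $\ell_j(u')\le\theta_j$ a.e.

Let $i\ge1$ be an integer. At time $e^{-i}$ the first two coordinates of $\bar x$ vanish, so those of $u$ are nonnegative. At time $e^{-i-1/2}$ the same is true of the remaining coordinates. Hence, for $j=1,2$,
$$\sigma_j(u(e^{-i}))\ge-\int_{e^{-i-1}}^{e^{-i}}|u'|\,dt .$$
Among the $2^k$ times $e^{-i}$ with $2^k\le i<2^{k+1}$, there is therefore one, $s_k\in[e\,t_{k+1},t_k]$, such that
$$\sigma_k(u(s_k))\ge-2^{-k}\int_{t_{k+1}}^{t_k}|u'|\,dt .$$

Set $A_k=\ell_{k+1}(u(t_k))$. We have $\theta_{k+1}=0$ on $[s_k,t_k]$ and $\theta_k=0$ on $[t_{k+1},s_k]$. By (6.1),
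$$A_k\le\ell_{k+1}(u(s_k))=2\ell_k(u(s_k))-3\sigma_k(u(s_k))\le2A_{k+1}+3\cdot2^{-k}\int_{t_{k+1}}^{t_k}|u'|\,dt .$$
Since $u$ is Lipschitz and $u(0)=0$, we have $2^kA_k\to0$. Multiplying by $2^k$ and summing, we obtain

$$2^k\ell_{k+1}(u(t_k))\le3\int_0^{t_k}|u'|\,dt\qquad\forall k\ge1.\tag{6.3}$$

This inequality is preserved under positive multiples and limits in $W^{1,1}$. So every tangent variation satisfies it. By (6.2), $w$ violates it for large $k$. $\square$

**Remark 6.2.** In these examples $S^K(0)$ is convex, so its tangent cone at $\bar x$ is closed and convex. By the separation theorem there is $\varphi\in L^\infty$ such that $\bar x$ minimizes $\int_0^1\langle\varphi,x'\rangle\,dt$ over $S^K(0)$, although $\int_0^1\langle\varphi,w'\rangle\,dt<0$. By Corollary 4.3(a), the infimum of this functional over Lipschitz solutions of (1.2) is $0$. Over all solutions it is $-\infty$. The linearized problem thus has a Lavrentiev gap.

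Finally, (D) cannot be replaced by continuity in Theorem 5.1.

**Theorem 6.3.** *For $n=2$ there exist a continuous $F$ satisfying* (A), (IP) *and $d_H(F(t),F(0))=O(1/|\ln t|)$, a trajectory $\bar x\in S^K(0)$, and a solution $w$ of* (1.2) *with $|w(t)|=O(|\ln t|^{-2})$, such that $w(1)$ is not contingent at $\bar x(1)$ to the set $\{z(1)\mid z\in S^K(0)\}$. In particular $w$ is not tangent.*

*Proof.* Choose smooth $1$-periodic functions $\zeta_1,\zeta_2\ge0$ with $\zeta_1+\zeta_2=1$, each vanishing on some interval. Choose smooth $1$-periodic functions $\chi_j\ge0$ of mean $1$ with $\chi_j\zeta_j=0$. For $s=-\ln t$ and a large constant $s_0$, set
$$\bar x_j(t)=t\,\zeta_j(s),\qquad p_j(t)=\Big(s_0+\int_0^s\chi_j\Big)^2,\qquad w_j(t)=\frac{\zeta_j(s)}{p_j(t)} .$$
Then $p_j'\le0$, $\langle p',\bar x\rangle=\langle p',w\rangle=0$ and $\langle p,w\rangle=1$. Consequently $\langle p,w'\rangle=0$.

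Fix $R>1+\|\bar x'\|_\infty$. Define $F(0)=\{v\in[-R,R]^2\mid v_1+v_2\le1\}$ and, for $t>0$,
$$F(t)=\{v\in[-R,R]^2\mid\langle p(t),v-\bar x'(t)\rangle\le0\}.$$
We have $\bar x_1'+\bar x_2'=1$ and $p_1/p_2=1+O(1/(s_0+s))$. Hence $d_H(F(t),F(0))\le C/(s_0+s)$. For large $s_0$ the map $F$ is continuous and $(\frac14,\frac14)\in F(t)$ for all $t$, so (A) and (IP) hold.

The bound $|w'(t)|\le Ct^{-1}(s_0+s)^{-2}$ shows that $w\in W^{1,1}$. Also $w(0)=0$, $w(t)\in K$ and $\langle p,w'\rangle=0$, so $w$ solves (1.2).

For any $z\in S^K(0)$,
$$\frac d{dt}\langle p,z-\bar x\rangle=\langle p,z'-\bar x'\rangle+\langle p',z\rangle\le0,$$
and $\langle p(t),z(t)-\bar x(t)\rangle=O(t\ln^2t)$ as $t\to0+$. Therefore $\langle p(1),z(1)-\bar x(1)\rangle\le0$, whereas $\langle p(1),w(1)\rangle=1$. $\square$
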